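\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{deff}{Definition}
\newtheorem{example}{Example}

\newcommand{\bw}{\sigma_{\infty}}

\title{On the exact bandwidth of the Hamming graphs $H(3,q)$\\ and the Johnson graphs $J(v,3)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the bandwidth of the Hamming graph $H(3,q)$ for every $q\geq 2$, and of the Johnson graph $J(v,3)$ for
every $v\geq 6$. To obtain the lower bounds, we turn a labeling into an ordering of cliques, and find a place in this
ordering where many disjoint paths join the earlier cliques to the later ones. The matching upper bounds come from
explicit labelings of Cuthill-McKee type. Our method also gives a lower bound for every product of three complete
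graphs. It follows that the heuristic upper bounds of Van Dam and Sotirov are optimal for all eighteen 3-dimensional
(generalized) Hamming graphs and Johnson graphs in their tables, whereas their semidefinite programming bounds are
tight for three of these.
\end{abstract}

\section{Introduction}

The bandwidth problem asks for an ordering of the vertices of a graph in which the longest edge is as short as
possible. The problem is NP-hard \cite{Pap}, and it has resisted solution even for very symmetric graphs. A prominent
case is that of the Hamming graphs $H(d,q)$, for which it is equivalent to a code design problem in multi-channel
transmission \cite{BWR}.

Harper \cite{Har66} solved the problem for the hypercubes $H(d,2)$ in 1966. Hwang and Lagarias \cite{HwLa} settled the
Johnson graphs $J(v,2)$ in 1977, and Hendrich and Stiebitz \cite{HeSt} the Hamming graphs $H(2,q)$ in 1992. In dimension
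three, Balogh et al.~\cite{BBHS} showed that $H(3,6)$ has bandwidth $101$. For large $q$ they placed the bandwidth of
$H(3,q)$ between about $0.4439q^3$ and $0.4497q^3$, and they conjectured that the first constant can be raised to $4/9$.
As far as we know, the exact bandwidth of $H(3,q)$ or $J(v,3)$ has been determined only for a few small parameters.

General lower bounds have been derived from eigenvalues \cite{Hae,HRMP} and from semidefinite programming (SDP)
relaxations of partition problems \cite{PoRe,vDS,RST}. Van Dam and Sotirov \cite{vDS} strengthened an SDP relaxation of
the minimum cut problem by fixing two vertices, and compared the result with upper bounds from an improved reverse
Cuthill-McKee heuristic. The gaps grow quickly. For example, they bound the bandwidth of $H(3,5)$ between $47$ and $60$,
and that of $J(11,3)$ between $74$ and $92$. Here we determine how far these bounds can be improved.\\

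\noindent
{\bf Main results and outline}

\vspace{0.2cm}
\noindent
We prove in Theorem \ref{thm:H} that for every $q\geq 2$ the bandwidth of $H(3,q)$ equals
\begin{equation}\label{BH}
B_H(q):=\begin{cases}
12p^3+p^2+p-1 & \text{if } q=3p,\\
12p^3+13p^2+6p & \text{if } q=3p+1,\\
12p^3+25p^2+19p+4 & \text{if } q=3p+2,
\end{cases}
\end{equation}
and in Theorem \ref{thm:J} that for every $v\geq 6$ the bandwidth of $J(v,3)$ equals
\begin{equation}\label{BJ}
B_J(v):=p\binom{v-p}{2}+\binom{p+1}{2}-2, \qquad \text{where } p=\lceil v/3\rceil .
\end{equation}
In particular, the constant considered in \cite{BBHS} is $4/9$. In Theorem \ref{thm:gen} we give a lower bound for all
3-dimensional generalized Hamming graphs. Our results show that the upper bounds in \cite{vDS} are optimal for all
eighteen graphs $H(3,q)$, $H_{q_1,q_2,q_3}$, and $J(v,3)$ considered there. On the other hand, for large $q$ and $v$ the
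min-cut bound of \cite{vDS} falls short of \eqref{BH} and \eqref{BJ} even if the min-cut problem is solved exactly, see
Remark \ref{rem:MC}. The proofs of the three theorems need no computer calculations.

Section \ref{sec:prelim} contains the definitions and a reduction to monotone labelings. Section \ref{sec:old} recalls
the earlier bounds. We derive the new lower bounds in Sections \ref{sec:sched}--\ref{sec:Hlow} and construct optimal
labelings in Section \ref{sec:upper}. In Section \ref{sec:num} we compare our values with those in \cite{vDS}.

\section{Preliminaries}\label{sec:prelim}

In this section we describe the graphs and use their symmetry to restrict the labelings that have to be considered.

\subsection{Notation and definitions}

We write $[q]=\{1,\dots,q\}$, and $e_1,e_2,e_3$ for the standard basis of $\mathbb{Z}^3$. Let $G=(V,E)$ be a graph on $n$
vertices. A {\em labeling} is a bijection $\phi:V\to[n]$. Under $\phi$, the edge $\{u,w\}$ has {\em length}
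$|\phi(u)-\phi(w)|$. The {\em bandwidth} $\bw(G)$ is the least $b$ for which some labeling has no edge longer than $b$.
For $X\subseteq V$, we let $N(X)$ be the set of vertices that have a neighbor in $X$.

\begin{example}[The generalized Hamming graph]
For $q_1,q_2,q_3\geq 2$, the graph $H_{q_1,q_2,q_3}$ has vertex set $[q_1]\times[q_2]\times[q_3]$, with two triples
adjacent if they agree in exactly two coordinates. We have $H(3,q)=H_{q,q,q}$. A {\em line} is a clique obtained by
prescribing two entries. We denote the lines by $(x,y,*)$, $(*,y,z)$, and $(x,*,z)$.
\end{example}

\begin{example}[The Johnson graph]
For $v\geq 6$, the vertices of $J(v,3)$ are the 3-subsets of $[v]$, with two of them adjacent if they share two
elements. The {\em line} $\{x,y\}$ is the clique of all 3-subsets that contain $x$ and $y$. The entries of a subset are
its elements in increasing order.
\end{example}

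From now on $G$ is one of these graphs, and we call its vertices {\em points}. Every point lies on three lines, every
line has at least two points, and two adjacent points lie on exactly one common line.

\subsection{Symmetry and monotone labelings}

We order the points entrywise, and call $\phi$ {\em monotone} if $u\leq w$ implies $\phi(u)\leq\phi(w)$. The following
sorting argument is standard; for Hamming graphs see, e.g., \cite[Lemma 2.1]{BWH}.

\begin{lem}\label{lem:mono}
The graph $G$ has a monotone optimal labeling.
\end{lem}

\begin{proof}
Let $\pi$ be the automorphism that interchanges two symbols $s$ and $s+1$ (in one chosen coordinate, in the Hamming
case), and let $U=\{u: u<\pi(u)\}$. For each $u\in U$, redistribute the labels of $u$ and $\pi(u)$ so that $u$ gets the
smaller one.

The only edges between $U$ and $\pi(U)$ are the edges $\{u,\pi(u)\}$, and these keep their lengths. Any other edge whose
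length may change belongs to a pair $\{u,w\}$, $\{\pi(u),\pi(w)\}$, where $u\in U$, and $w\in U$ or $w=\pi(w)$. The
larger length in such a pair does not increase, because $\min$ and $\max$ are 1-Lipschitz in the maximum norm.

Whenever the labeling changes, $\sum_u\phi(u)(u_1+u_2+u_3)$ increases. Hence we eventually reach an optimal labeling that
no $\pi$ changes, and this labeling is monotone.
\end{proof}

\section{Earlier bounds for the bandwidth problem}\label{sec:old}

In this section we recall the results that are closest to ours.

\subsection{Bounds from the minimum cut problem}

For $m=(m_1,m_2,m_3)$, let ${\rm OPT}_{\rm MC}$ be the least number of edges between $S_1$ and $S_2$, taken over all
partitions $(S_1,S_2,S_3)$ of $V$ with $|S_i|=m_i$. The following refines an inequality of Povh and Rendl \cite{PoRe}.

\begin{prop}[\cite{vDS}]\label{prop:MC}
If ${\rm OPT}_{\rm MC}\geq\alpha>0$ for some $m$, then
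$\bw(G)\geq m_3+\big\lceil -\frac12+\sqrt{2\lceil\alpha\rceil+1/4}\,\big\rceil$.
\end{prop}

The strongest bound in \cite{vDS}, denoted by ${\rm bw}_{\rm fix}$, takes $\alpha$ from an SDP relaxation with two fixed
vertices.

\subsection{Combinatorial bounds}

Harper \cite{Har99,Har03} bounded the bandwidth of Hamming graphs by means of a vertex-isoperimetric inequality, and the
constant $0.4439$ in \cite{BBHS} has the same origin. The lower bound $4\prod_i\lfloor q_i/2\rfloor$ for
$H_{q_1,q_2,q_3}$ that is stated in \cite[Thm.~2.4]{BWH} cannot hold in general, since it equals $108$ for $H(3,6)$.

Fabila-Monroy et al.~\cite[Cor.~20]{FGHT} ordered the lines of $J(v,3)$ lexicographically and obtained a path
decomposition of width $B_J(v)$. They conjectured that this number is the treewidth. So the expression \eqref{BJ} first
appeared in their work. However, an upper bound on the pathwidth bounds the bandwidth neither from above nor from below.

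\section{Matching lower and upper bounds}\label{sec:new}

In this section we first reformulate the problem in terms of orderings of lines. We then derive the lower bounds, and
finally construct labelings that attain them.

\subsection{From labelings to schedules}\label{sec:sched}

\begin{deff}
A {\em schedule} is an injective map $\tau$ from the lines to the integers that is increasing in each of the two entries
of a line. At time $t\in\mathbb{R}$, a line $f$ is {\em red} if $\tau(f)\leq t$ and {\em blue} if $\tau(f)\geq t$. A line
with $\tau(f)=t$ has both colors and is called {\em current}. A point is {\em red} if it lies on no blue line,
{\em blue} if it lies on no red line, and {\em mixed} otherwise. We let $\kappa(t)$ be the number of mixed points at time
$t$.
\end{deff}

The sets of mixed points are the bags of a path decomposition of the kind used in \cite{HaWo,FGHT}.

\begin{lem}\label{lem:sched}
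There is a schedule such that $\kappa(t)\leq\bw(G)+1$ for all $t$, and $\kappa(t)\leq\bw(G)$ for all $t\notin\mathbb{Z}$.
\end{lem}

\begin{proof}
Let $\phi$ be a monotone optimal labeling and $b=\bw(G)$. Write $\min f$ and $\max f$ for the extreme labels on a line
$f$. These two numbers determine $f$. Let $\tau(f)$ be the rank of $(\min f,\max f)$ in lexicographic order.

Suppose that $f'$ arises from $f$ by raising an entry by one. The corresponding automorphism $\pi$ from Lemma
\ref{lem:mono} maps $f$ onto $f'$, and $\pi(u)\geq u$ for $u\in f$. So $\tau(f)<\tau(f')$, and $\tau$ is a schedule.

Let $u$ and $u'$ be the mixed points with the smallest and the largest label at time $t$. Take a blue line $f$ through
$u$ and a red line $f'$ through $u'$. Then $\tau(f')\leq t\leq\tau(f)$, so
\[
\min f'\leq\min f\leq\phi(u)\leq\phi(u')\leq\max f'\leq\min f'+b .
\]
Hence $\kappa(t)\leq b+1$. Equality forces $\min f=\min f'$ and $\max f'=\min f+b\geq\max f$. In that case
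$\tau(f)\leq\tau(f')$, so $t=\tau(f)$ is an integer.
\end{proof}

For the lower bounds we fix such a schedule. Call a path in $G$, possibly a single point, {\em crossing} if it starts on
a red line and ends on a blue line. A red point is never adjacent to a blue point, so every crossing path contains a
mixed point. We therefore look for a time at which there are many disjoint crossing paths.

\subsection{A lower bound for the Johnson graph by fixing a line}

For the Johnson graph it suffices to wait until one particular line is current.

\begin{prop}\label{prop:Jlow}
For $v\geq 6$ we have $\bw(J(v,3))\geq B_J(v)$.
\end{prop}

\begin{proof}
Let $p=\lceil v/3\rceil$, $h=p-1$, and $\bar x=v+1-x$. Split $[v]$ into $L=[h]$, $M=\{p,\dots,\bar p\}$, and
$H=\{\bar x:x\in L\}$, and let $\mu=|M|=v-2h\geq2$. Consider the time at which $\{p,\bar p\}$ is current. A line
$\{x,y\}$ with $x<y$ is then red if $x\leq p$ and $y\leq\bar p$, and blue if $x\geq p$ and $y\geq\bar p$. So the
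following crossing paths are pairwise disjoint:
\begin{enumerate}[(i)]
\item the $h^2\mu$ single points that meet each of $L$, $M$, and $H$;
\item the $h\binom{\mu}{2}$ paths $\{x,y,z\},\{\bar x,y,z\}$ with $x\in L$ and $y,z\in M$;
\item the $h\binom h2$ edges of a perfect matching between the points with two elements in $L$ and one in $H$, and the
points with one element in $L$ and two in $H$;
\item the $\binom{\mu-2}{2}$ paths $\{p,y,z\},\{\bar p,y,z\}$ with $p<y<z<\bar p$.
\end{enumerate}
The matching in (iii) is empty for $h=1$. For $h\geq2$ it exists because the bipartite graph in question is regular of
degree $2(h-1)$.

All points of the current line are mixed. Of these, $\mu-2$ lie on none of the paths, and the others make up $h$ paths
of type (ii). Therefore the number of mixed points is at least
\[
h^2\mu+h\binom{\mu}{2}+h\binom h2+\binom{\mu-2}{2}+(\mu-2)+h=h\binom{v-h}{2}+\binom{\mu-1}{2}+h .
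\]
With $a=v-p$ we have $v-h=a+1$ and $\binom{\mu-1}{2}=\binom{a-h}{2}=\binom a2-ah+\binom p2$. So the right-hand side
equals $p\binom a2+\binom p2+p-1=B_J(v)+1$, and Lemma \ref{lem:sched} applies.
\end{proof}

\subsection{A lower bound for the generalized Hamming graph}\label{sec:gen}

Let $G=H_{q_1,q_2,q_3}$ and $n=q_1q_2q_3$. There are now three parallel classes of lines, and a schedule may run through
them at different speeds. We therefore let the partition of each coordinate depend on the schedule.

A {\em state} is an integer vector $h$ with $0\leq h_i<q_i/2$ for all $i$. We put $\mu_i=q_i-2h_i\geq1$. In coordinate
$i$, the first $h_i$ values are {\em low}, the last $h_i$ are {\em high}, and the other $\mu_i$ are {\em middle}. For a
value $x$ of coordinate $i$ we write $\bar x=q_i+1-x$.

A {\em step} is a pair $(h,i)$ of a state and a coordinate. It is {\em final} if $\mu_i\leq2$; otherwise $h+e_i$ is again
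a state. A {\em walk} is a sequence of steps that starts in the state $0$, in which a nonfinal step $(h,i)$ is followed
by a step with state $h+e_i$, and that ends with its first final step. With $\{i,j,k\}=\{1,2,3\}$, the {\em cost} of a
step is
\begin{equation}\label{cost}
c(h,i)=\tfrac12 n-h_1h_2h_3-\tfrac12(\mu_i-2)\mu_j\mu_k .
\end{equation}
The next definition links these notions to the schedule. It depends on the cyclic order $(1,2,3)$ of the coordinates.

\begin{deff}\label{def:holds}
The state $h$ {\em holds} at time $t$ if, for $(i,j)=(1,2),(2,3),(3,1)$, each line with prescribed entries in coordinates
$i$ and $j$ is
\begin{itemize}
\item red whenever entry $i$ is low and entry $j$ is not high, and
\item blue whenever entry $i$ is not low and entry $j$ is high.
\end{itemize}
The {\em pivot} $f_{ij}$ is the line with entry $h_i+1$ in coordinate $i$ and entry $q_j-h_j$ in coordinate $j$. For a
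rotation $(i,j,k)$ of $(1,2,3)$, the {\em interval} of the step $(h,i)$ is the set of times at which $h$ holds, $f_{ij}$
is red, and $f_{ki}$ is blue. The step {\em occurs} if its interval is nonempty.
\end{deff}

No line is required to be both red and blue. So the interval of a step that occurs has the form $[t_0,t_1]$ with integers
$t_0<t_1$.

\begin{lem}\label{lem:walk}
There is a walk all of whose steps occur.
\end{lem}

\begin{proof}
The state $0$ holds at all times. Suppose that a state $h$ holds at some time. Let $\alpha$ be the largest value of
$\tau$ on the lines that $h$ requires to be red, and $\beta$ the smallest value on those it requires to be blue (possibly
$\alpha=-\infty$ or $\beta=\infty$). Then $\alpha<\beta$.

A line that is required to be red lies entrywise below the pivot parallel to it, and differs from that pivot. Likewise, a
line that is required to be blue lies above its pivot. So $\alpha$ is smaller than the time of the last pivot, and
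$\beta$ is larger than the time of the first. Hence there is a noninteger $t\in(\alpha,\beta)$ between the first and the
last pivot. At time $t$, somewhere in the cyclic sequence $f_{12},f_{23},f_{31}$ a blue pivot $f_{ki}$ is followed by a
red pivot $f_{ij}$. Thus $(h,i)$ occurs.

If this step is not final, then $h+e_i$ holds at time $t$. Indeed, its additional red lines lie below $f_{ij}$ and its
additional blue lines lie above $f_{ki}$. So we can continue from $h+e_i$.
\end{proof}

\begin{lem}\label{lem:paths}
At every time in the interval of a step $(h,i)$ there are $c(h,i)$ disjoint crossing paths. In particular,
$\bw(G)\geq c(h,i)$ if $(h,i)$ occurs.
\end{lem}

\begin{proof}
By rotating the coordinates we may assume that $i=1$. Let $x,y,z$ range over the low values and $x',y',z'$ over the
middle values of the three coordinates. The following paths are crossing.
\[
\begin{array}{l|l|c|c}
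 & \text{path} & \text{red line} & \text{blue line}\\ \hline
{\rm (P1)} & (x,y',\bar z) & (x,y',*) & (*,y',\bar z)\\
{\rm (P2)} & (x,y',z'),\ (\bar x,y',z') & (x,y',*) & (\bar x,*,z')\\
{\rm (P3)} & (x,y,\bar z),\ (x,\bar y,\bar z) & (x,y,*) & (*,\bar y,\bar z)\\
{\rm (P4)} & (x,y,z'),\ (x,\bar y,z'),\ (\bar x,\bar y,z') & (x,y,*) & (\bar x,\bar y,*)
\end{array}
\]
Under each of these four types we also include the paths obtained by rotating the roles of the coordinates.

The eight points in the table represent the eight rotation classes of nonconstant words of length three in low, middle,
and high. So the paths partition the $n-2h_1h_2h_3-\mu_1\mu_2\mu_3$ points whose word is not constant. The types (P1) and
(P4) each have $h_1h_2\mu_3+h_1\mu_2h_3+\mu_1h_2h_3$ paths. Hence the number of paths is half the number of these points.

Let $\ell=h_1+1$. Because $f_{12}=(\ell,q_2-h_2,*)$ is red and $f_{31}=(\bar\ell,*,h_3+1)$ is blue, there are
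$\mu_2\mu_3$ further crossing paths
\[
{\rm (P5)}\qquad (\ell,y',z'),\ (\bar\ell,y',z'),
\]
which are single points if $\mu_1=1$. The total is \eqref{cost}. The last claim follows from Lemma \ref{lem:sched},
applied at a noninteger time in the interval.
\end{proof}

\subsection{The surplus of a step}\label{sec:surplus}

To get exact values we have to study the {\em surplus} $\kappa(t)-c(h,i)$ for $t$ in the interval of a step. It counts
the mixed points outside the paths (P1)--(P5), and all but one of the mixed points on each of these paths.

Assume that $(h,1)$ occurs with interval $[t_0,t_1]$, and that $h_1,h_2,h_3\geq1$. We keep the notation of the previous
proof. For low $x,y,z$, three paths of type (P3) together form the hexagon
\[
C(x,y,z):\quad (x,y,\bar z),\ (x,\bar y,\bar z),\ (x,\bar y,z),\ (\bar x,\bar y,z),\ (\bar x,y,z),\ (\bar x,y,\bar z).
\]
Its {\em sides} are the six lines that join consecutive points. The sides of the hexagons are precisely the lines with
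one low and one high entry. We call a hexagon {\em split} if it has a red side and a blue side, which may coincide.

Each split hexagon contributes at least one to the surplus. Indeed, the points of a hexagon lie alternately on a red line
(two low entries) and on a blue line (two high entries). So no two consecutive points are both unmixed. If three points
are unmixed, then they are all red or all blue and they cover all sides, so the hexagon is not split.

At time $t_1$ the current line is a minimal one among those required to be blue. At time $t_0$ it is a maximal one among
those required to be red. This leaves three cases at each end.
\[
\begin{array}{l|c|l|l}
 & \text{time} & \text{current line} & \text{consequence}\\ \hline
{\rm (a)} & t_1 & (\ell,\bar h_2,*) & \text{each } C(x,h_2,z) \text{ has the red side } (x,\bar h_2,*)\\
{\rm (b)} & t_1 & (*,h_2+1,\bar h_3) & \text{each } C(x,y,h_3) \text{ has the red side } (*,y,\bar h_3)\\
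{\rm (c)} & t_1 & (\bar\ell,*,h_3+1) & h_2 \text{ paths (P2) lie on the current line}\\ \hline
{\rm (a')} & t_0 & (\bar\ell,*,h_3) & \text{each } C(x,y,h_3) \text{ has the blue side } (\bar x,*,h_3)\\
{\rm (b')} & t_0 & (*,h_2,q_3-h_3) & \text{each } C(x,h_2,z) \text{ has the blue side } (*,h_2,\bar z)\\
{\rm (c')} & t_0 & (\ell,q_2-h_2,*) & h_3 \text{ paths (P2) lie on the current line}
\end{array}
\]

\begin{lem}\label{lem:surplus}
At some time in $[t_0,t_1]$ the surplus is at least $\min\{h_1,h_2,h_3\}$.
\end{lem}

\begin{proof}
All points of a current line are mixed, so this is clear in cases (c) and (c$'$). Otherwise each of the $h_1$ hexagons
$C(x,h_2,h_3)$ has a blue side at time $t_0$ and a red side at time $t_1$. These hexagons share the side
$f=(*,h_2,\bar h_3)$. Hence they are all split at the time in $[t_0,t_1]$ that is closest to $\tau(f)$.
\end{proof}

Lemmas \ref{lem:sched}--\ref{lem:surplus} give the following bound.

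\begin{thm}\label{thm:gen}
For all $q_1,q_2,q_3\geq2$,
\[
\bw(H_{q_1,q_2,q_3})\geq\min_{W}\ \max_{(h,i)\in W}\Big(c(h,i)+\max\big\{0,\min\{h_1,h_2,h_3\}-1\big\}\Big),
\]
where $W$ ranges over all walks.
\end{thm}

For $H(3,3p+2)$ we need to gain one more. To this end we describe the case of equality.

\begin{lem}\label{lem:rigid}
Let $h=(p,p,p+1)$ with $p\geq1$ and $\mu_1\geq2$. Suppose that $(h,1)$ occurs, with surplus at most $p$ throughout its
interval. Then there is a time at which
\begin{enumerate}[{\rm (i)}]
\item the line $(q_1-p,*,p+2)$ is current;
\item no line with one low and one high entry is red;
\item the line $(*,q_2-p,p+2)$ is red, and if $\mu_1\geq3$, then the point $(q_1-p-1,\,q_2-p,\,q_3-p-1)$ is red.
\end{enumerate}
\end{lem}

\begin{proof}
At any time in $[t_0,t_1]$ at most $p$ hexagons are split. So there is a low $z$ for which no $C(x,y,z)$ is split. Two
hexagons with this $z$ share a side if they agree in $x$ or in $y$. It follows that all lines $(x,\bar y,*)$ and
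$(\bar x,y,*)$ have the same color and that none of them is current. As this is true at every time in $[t_0,t_1]$, their
color is constant on this interval.

Suppose that this color is red, and consider the time $t_0$. Case (c$'$) gives a surplus of at least $p+1$, and case
(b$'$) gives $p(p+1)$ split hexagons. In case (a$'$) there are $p^2$ split hexagons. Moreover, each of the $p$ paths
\[
(\bar\ell,y,h_3),\ (\bar\ell,y,\bar h_3),\ (\bar\ell,\bar y,\bar h_3)
\]
of type (P4) then has two mixed points: the first is on the current line, and the second is on the red line
$(\bar\ell,y,*)$ and the blue line $(\bar\ell,*,\bar h_3)$. In all three cases the surplus exceeds $p$.

So the color is blue. Consider the time $t_1$. Case (a) is now impossible. In case (b) there are $p^2$ split hexagons.
Moreover, each of the $p$ paths
\[
(x,p+1,h_3),\ (\bar x,p+1,h_3),\ (\bar x,p+1,\bar h_3)
\]
of type (P4) then has two mixed points: the last is on the current line, and the first two form a crossing path because
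$(\bar x,p+1,*)$ is blue. Again the surplus exceeds $p$.

Thus case (c) applies at time $t_1$, which proves (i) and accounts for the entire surplus. In particular no hexagon is
split, which proves (ii). Further, $(\bar\ell,q_2-p,p+2)$ is the only mixed point on its path (P5). So the point
$(\ell,q_2-p,p+2)$ is red, and so is the line $(*,q_2-p,p+2)$. Finally, let $\mu_1\geq3$. The points $(x',y',z')$ with
$\ell<x'<\bar\ell$ are on none of the paths, so they are not mixed. They induce a connected subgraph that meets this red
line, and hence they are all red.
\end{proof}

We will use Lemma \ref{lem:rigid} together with two symmetries. First, everything in Sections \ref{sec:gen} and
\ref{sec:surplus} may be applied with the coordinates listed in any order $(i,j,k)$. In particular, Lemma \ref{lem:walk}
gives a walk for each of the two cyclic orders.

Second, define the {\em dual} schedule by $\tau^*(f)=-\tau(\bar f)$, where $\bar f$ is obtained by replacing each entry
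$x$ of $f$ by $\bar x$. It has $\kappa(-t)$ mixed points at time $t$. Passing to the dual interchanges red with blue, low
with high, and $f_{ij}$ with $f_{ji}$. So Definition \ref{def:holds} gives the following.
\begin{itemize}
\item[(D)] A step occurs in $\tau$ for one cyclic order if and only if it occurs in $\tau^*$ for the other cyclic order.
Its surplus takes the same values in both cases.
\end{itemize}

\subsection{A lower bound for the Hamming graph}\label{sec:Hlow}

Let $q_1=q_2=q_3=q\geq3$ and $p=\lfloor q/3\rfloor$. The {\em level} of a step $(h,i)$ is $h_1+h_2+h_3$. Put
$\Lambda=3p+1$ if $q=3p+2$, and $\Lambda=3p$ otherwise. Call a step $(h,i)$ {\em critical} if it has level $\Lambda$, if
$h_i=p$, and if the other entries of $h$ belong to $\{p,p+1\}$. By \eqref{cost}, all critical steps have the same cost
\begin{equation}\label{cstar}
c^*=\begin{cases}
12p^3+p^2=B_H(q)-p+1 & \text{if } q=3p,\\
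12p^3+13p^2+5p+1=B_H(q)-p+1 & \text{if } q=3p+1,\\
12p^3+25p^2+18p+4=B_H(q)-p & \text{if } q=3p+2.
\end{cases}
\end{equation}

\begin{lem}\label{lem:crit}
Every walk contains a critical step or a step of cost at least $c^*+p$.
\end{lem}

\begin{proof}
We first show that a noncritical step of level $\Lambda$, say $(h,1)$, has cost at least $c^*+p$. From \eqref{cost},
\begin{align*}
c(h,1)-c(h-e_1+e_2,1)&=h_3(h_1-h_2-1)+2\mu_3(h_1-h_2),\\
c(h,1)-c(h+e_1-e_2,1)&=h_3(h_2-h_1-1)+2\mu_3(h_2-h_1-2).
\end{align*}
If $h_1>h_2$, then moving a unit from $h_1$ to $h_2$ lowers the cost by at least $2\mu_3$. If $h_2\geq h_1+2$, then moving
a unit from $h_2$ to $h_1$ lowers it by at least $h_3$. The same holds with the indices $2$ and $3$ interchanged.

These moves take states to states and decrease $h_1+\sum_ih_i^2$. So they end in a state with
$h_1\leq h_2,h_3\leq h_1+1$, that is, in a critical step. In the state of a critical step all $h_i$ and $\mu_i$ are at
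least $p$. Hence the last move lowers the cost by at least $p$.

It remains to consider a walk whose final step, say $(h,1)$, has level less than $\Lambda$. Then
$h_1=\lfloor(q-1)/2\rfloor$. Since $3\lfloor(q-1)/2\rfloor\geq\Lambda$, we can reach a state of level $\Lambda$ by
raising $h_2$ and $h_3$ one unit at a time. This does not increase the cost, because
\[
c(h+e_2,1)-c(h,1)=(\mu_1-2)\mu_3-h_1h_3\leq-h_1h_3,
\]
and similarly for $e_3$. If the resulting step is not critical, then the first part applies. If it is critical, then the
last raise lowered the cost by at least $p^2\geq p$.
\end{proof}

\begin{prop}\label{prop:Hlow}
For $q\geq3$ we have $\bw(H(3,q))\geq B_H(q)$.
\end{prop}

\begin{proof}
Theorem \ref{thm:gen} and Lemma \ref{lem:crit} give $\bw\geq c^*+p-1$. By \eqref{cstar}, this suffices unless $q=3p+2$.
So let $q=3p+2$, and suppose that $\bw=c^*+p-1$. By Lemmas \ref{lem:walk}, \ref{lem:paths}, and \ref{lem:crit}, a
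critical step occurs for each of the two cyclic orders. By Lemma \ref{lem:sched}, its surplus never exceeds $p$.

Say that a schedule has {\em type} $(i,j,k)$ if it satisfies the hypothesis of Lemma \ref{lem:rigid} when the coordinates
are listed in this order. Let $(h,i)$ be a critical step that occurs for the cyclic order $(i,j,k)$. If $h_k=p+1$, then
$\tau$ has type $(i,j,k)$. If $h_j=p+1$, then $\tau^*$ has type $(i,k,j)$ by (D). We apply this to both cyclic orders.
Then either $\tau$ and $\tau^*$ both have a type, or one of them has two types that differ by a transposition. We exclude
both possibilities. Note that $\mu_i=p+2\geq3$ and $p+2\leq2p+1$.

If $\tau$ has a type, then (ii) and (iii) of Lemma \ref{lem:rigid} give
\[
\tau(2p+1,2p+1,*)<\min\{\tau(1,q,*),\,\tau(q,1,*)\}.
\]
The same inequality for $\tau^*$ yields $\tau(1,q,*)<\tau(p+2,p+2,*)$. Together these contradict the monotonicity of
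$\tau$.

Now consider a schedule of type $(i,j,k)$, at the time provided by Lemma \ref{lem:rigid}. Let $\lambda_{rs}$ be the time
of the line with entry $2p+2$ in coordinate $r$ and entry $p+2$ in coordinate $s$. By (i), the present time is
$\lambda_{ik}$. By (ii), no line with entry $2p+2$ in coordinate $k$ is red. Together with (iii) this gives
\[
\lambda_{jk}<\lambda_{ik},\qquad \lambda_{jk}<\lambda_{kj},\qquad \lambda_{ik}<\lambda_{ki}.
\]
Each transposition of $i,j,k$ reverses one of these inequalities. So no schedule has two types that differ by a
transposition.
\end{proof}

\subsection{Optimal labelings of Cuthill-McKee type}\label{sec:upper}

Both of our labelings start with an explicit ordered set $X$ of points. Let $X_s$ consist of its first $s$ points, let
$S=N(X)\setminus X$, and let $Y=V\setminus(X\cup S)$. We label $X$ first, then $S$, and then $Y$. As in the
Cuthill-McKee algorithm \cite{CuMc}, we sort $S$ by the position of the first neighbor in $X$. Define
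\[
\omega(s)=|X\cup N(X_s)|-s, \qquad\text{so that } \omega(0)=|X| \text{ and } \omega(|X|)=|S|.
\]
Each set $X\cup N(X_s)$ is an initial segment of the labeling. Therefore, if $\omega(s)\leq b$ for all $s$, then all edges
that meet $X$ or lie inside $S$ have length at most $b$. It then remains to check the edges that meet $Y$.

\begin{thm}\label{thm:J}
For every $v\geq6$ we have $\bw(J(v,3))=B_J(v)$.
\end{thm}

\begin{proof}
By Proposition \ref{prop:Jlow}, it suffices to give a labeling with no edge longer than $b=B_J(v)$. Let
$p=\lceil v/3\rceil$ and $a=v-p$, so that $a\geq4$ and $2p-2\leq a\leq2p$. Denote the elements outside $[a]$ by
$w_r=v-r$, where $r$ always ranges over $0,\dots,p-1$.

The set $X$ starts with the 3-subsets of $[a]$ in colexicographic order. For $r=p-1,\dots,1$ in turn, these are followed
by {\em group} $r$, which consists of the points $\{x,y,w_r\}$ with $x<y\leq2r$, also in colexicographic order. We sort
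$Y$ by smallest element. We will use that for integers $\rho\geq1$ and $y\geq2$,
\begin{equation}\label{peak}
\rho y-\binom{y-1}{2}-1\leq\binom{\rho+2}{2}-2,
\end{equation}
since the left-hand side is largest for $y=\rho+1$.

\smallskip
{\em The subsets of $[a]$.} If $X_s$ consists of the 3-subsets of $[j]$, where $3\leq j\leq a$, then $\omega(s)$ equals
\[
D(j):=\binom a3-\binom j3+\sum_{r}\binom{\max\{j,2r\}}{2}.
\]
In particular $D(a)=p\binom a2$. Let $j<a$, and let $\rho=\lfloor j/2\rfloor+1$. This is the number of $r$ with
$2r\leq j$, and $2\leq\rho\leq p$. The difference $D(j+1)-D(j)=\rho j-\binom j2$ equals $3\rho-3$ or $2\rho-1$, so it is
at least $\rho+1$.

When we have reached the point $\{x,y,j+1\}$ with $x<y\leq j$, we have added at least $\binom{y-1}{2}+1$ further points.
The new neighbors outside $X$ are among the $\rho y$ points $\{x',j+1,w_r\}$ with $x'\leq y$ and $2r\leq j$. By
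\eqref{peak},
\[
\omega\leq D(j)+\binom{\rho+2}{2}-2\leq D(j+1)+\binom{\rho+1}{2}-2\leq D(a)+\binom{p+1}{2}-2=b.
\]

{\em The groups.} When we have reached the point $\{x,y,w_r\}$ of group $r$, the new neighbors due to this group are the
$ry$ points $\{x',w_r,w_{r'}\}$ with $x'\leq y$ and $r'<r$. So the whole group raises $\omega$ by
$2r^2-\binom{2r}{2}=r$. By \eqref{peak}, within group $r$ we have
\[
\omega\leq p\binom a2+\sum_{r'=r+1}^{p-1}r'+\binom{r+2}{2}-2=p\binom a2+\binom p2+r-1\leq b.
\]
At the end we obtain $|S|=p\binom a2+\binom p2=b-p+2$.

\smallskip
{\em The edges that meet $Y$.} The set $S$ starts with the points $\{x,y,w_r\}$ for which $x<y\leq a$ and $y>2r$. The
first neighbor of such a point has largest element $\max\{y,3\}$, so we may break ties in such a way that these points
are sorted by $y$. The points of $Y$ that meet $[a]$ are the $\{x',w_r,w_{r'}\}$ with $r'<r$ and $2r<x'\leq a$.

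A neighbor in $Y$ of the point $\{x,y,w_r\}$ has smallest element at most $y$. So such an edge has length at most
\[
|S|-1+\sum_{r:\,2r<y}\left(r(y-2r)-\binom{y-1}{2}+\binom{2r}{2}\right).
\]
With $g=y-1-2r\geq0$, the summand equals $r(1-g)-\binom g2$. It can be positive only for $g=0$, and then it is at most
$p-1$. Hence the length is at most $|S|+p-2=b$.

Any other edge that meets $Y$ joins two points with at most one element in $[a]$. These points come last in the labeling,
and their number is $a\binom p2+\binom p3\leq p\binom a2\leq b$.
\end{proof}

For the Hamming graph we build $X$ from rectangles, which we fill as follows.

\begin{lem}\label{lem:rect}
Let $\alpha,\beta\geq1$ be integers, and consider a rectangular array with at least $\max\{\alpha,\beta\}$ rows and at
least as many columns as this. Its cells can be ordered so that, whenever the first $s$ cells meet $u$ rows and $w$
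columns,
\[
\alpha u+\beta w-s\leq\alpha\beta+\max\{\alpha,\beta\}-1 .
\]
\end{lem}

\begin{proof}
Grow a subarray by one row or one column at a time, from size $1\times1$ to size $\beta\times\alpha$, and then to the full
size. For each complete $u\times w$ subarray on the way, the left-hand side is
$\alpha\beta-(u-\beta)(w-\alpha)\leq\alpha\beta$. The first cell of a new row or column raises it by at most
$\max\{\alpha,\beta\}-1$, and the other cells lower it.
\end{proof}

\begin{thm}\label{thm:H}
For every $q\geq2$ we have $\bw(H(3,q))=B_H(q)$.
\end{thm}

\begin{proof}
The cube $H(3,2)$ has bandwidth $4$, see \cite{Har66}. Let $q\geq3$ and $p=\lfloor q/3\rfloor$. By Proposition
\ref{prop:Hlow}, it suffices to give a labeling with no edge longer than $b=B_H(q)$. Let $a=\lfloor2q/3\rfloor\geq p+1$,
and define the rectangles
\[
Z_z=[a]\times[a]\times\{z\},\quad R_1=\{a+1\}\times[a]\times[a+1],\quad R_2=[a]\times\{a+1\}\times[a+1].
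\]
The set $X$ consists of
\[
Z_1,\dots,Z_{a+1},\ R_1,\ R_2,\ Z_{a+2},\dots,Z_q
\]
in this order, where we omit $R_2$ if $q=3p+2$, and omit both $R_1$ and $R_2$ if $q=3p$.

\smallskip
{\em The function $\omega$.} While a rectangle is being filled, $X\cup N(X_s)$ gains a fixed number $\alpha$ of points for
each row that is met, and a fixed number $\beta$ for each column. The lines perpendicular to the rectangle add nothing.
\begin{itemize}
\item For $Z_z$, a line $(*,y,z)$ adds $q-a$ points, or $q-a-1$ if $R_1$ is present. Indeed, in the latter case
$(a+1,y,z)$ lies in $X$ for $z\leq a+1$, and has been counted as a neighbor of $R_1$ for $z>a+1$. The same holds for the
lines $(x,*,z)$ and $R_2$. In all cases $\alpha+\beta=a$, so the complete rectangle leaves $\omega$ unchanged.
\item For $R_1$, a line $(a+1,y,*)$ adds $p$ points and a line $(a+1,*,z)$ adds $p+1$. The complete rectangle changes
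$\omega$ by $p+1$ if $q=3p+1$, and by $-p$ if $q=3p+2$.
\item For $R_2$, the lines $(x,a+1,*)$ and $(*,a+1,z)$ add $p$ points each, because $(a+1,a+1,z)$ has already been
counted. The complete rectangle changes $\omega$ by $-p$.
\end{itemize}
We order each rectangle as in Lemma \ref{lem:rect}. Starting from $\omega(0)=|X|$, we obtain the following values.
\[
\begin{array}{c|l|c|l|l}
q & \text{rectangle} & \alpha,\beta & \omega \text{ at its start} & \text{bound on } \omega\\ \hline
3p & Z_z & p,\,p & 12p^3 & b\\ \hline
3p+1 & Z_z,\ z\leq a+1 & p,\,p & 12p^3+12p^2+4p & b-p-1\\
 & R_1 & p,\,p+1 & 12p^3+12p^2+4p & b\\
 & R_2 & p,\,p & 12p^3+12p^2+5p+1 & b\\
 & Z_z,\ z>a+1 & p,\,p & 12p^3+12p^2+4p+1 & b-p\\ \hline
3p+2 & Z_z,\ z\leq a+1 & p,\,p+1 & 12p^3+24p^2+17p+4 & b\\
 & R_1 & p,\,p+1 & 12p^3+24p^2+17p+4 & b\\
 & Z_z,\ z>a+1 & p,\,p+1 & 12p^3+24p^2+16p+4 & b-p
\end{array}
\]
So $\omega\leq b$ throughout.

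\smallskip
{\em The edges that meet $Y$.} Let $\alpha$ and $\beta$ now be the values for the rectangles $Z_z$. In each of the three
cases $|S|$ is the starting value in the last row for that case, so $|S|+\alpha\beta-1\leq b$. We sort $Y$ by the third
entry, which we call the height. Every point of $Y$ has its first two entries larger than $a$, and $Y$ has exactly
$\alpha\beta$ points at each height $z\leq a+1$.

The set $S$ starts with $a+1$ blocks of $a(\alpha+\beta)=a^2$ points. Block $z$ lies at height $z$, and each of its points
has one of its first two entries in $[a]$. So its neighbors in $Y$ also lie at height $z$. An edge from block $z$ to $Y$
therefore has length at most
\[
|S|+z\alpha\beta-(z-1)a^2-1\leq|S|+\alpha\beta-1\leq b .
\]
Any other edge that meets $Y$ joins two of the last $|S|-(a+1)a^2+|Y|$ points. In the three cases,
$|Y|=q^3-|X|-|S|$ equals $3p^3$, $3p^3+3p^2+p$, and $3p(p+1)^2$, respectively. Each of these is at most $(a+1)a^2$, so such
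an edge has length less than $|S|\leq b$.
\end{proof}

\section{Numerical results}\label{sec:num}

In this section we apply our results to the instances from \cite{vDS}.

\subsection{The 3-dimensional generalized Hamming graph}

For these instances it is enough to consider the final step of a walk.

\begin{cor}\label{cor:gen}
For all $r,s\geq2$ we have $\bw(H_{2,r,s})=rs$. The graphs $H_{3,3,4}$, $H_{3,3,5}$, $H_{3,4,4}$, and $H_{3,4,5}$ have
bandwidth $17$, $21$, $23$, and $29$, respectively.
\end{cor}

\begin{proof}
For $H_{2,r,s}$, label the two layers of size $rs$ one after the other and in the same order. For the other four graphs
we rely on the upper bounds computed in \cite{vDS}.

By \eqref{cost}, a final step $(h,i)$ has cost at least $n/2-h_1h_2h_3$, with equality only if $\mu_i=2$. So Lemmas
\ref{lem:walk} and \ref{lem:paths} give
\[
\bw(H_{q_1,q_2,q_3})\geq\frac{q_1q_2q_3}{2}-\prod_{i=1}^3\left\lfloor\frac{q_i-1}{2}\right\rfloor .
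\]
After rounding up, this proves all claims except the last.

Suppose that $\bw(H_{3,4,5})\leq28$. The only final step of cost at most $28$ is $((1,1,2),2)$, and its cost is $28$. So
it occurs for both cyclic orders, with surplus at most $1$. By (D), Lemma \ref{lem:rigid} applies to both $\tau$ and
$\tau^*$, with $p=1$ and the coordinates listed as $(2,1,3)$. In the original coordinates, (ii) and (iii) give
$\tau(2,*,3)<\tau(1,*,5)$ and $\tau^*(2,*,3)<\tau^*(3,*,1)$. The second inequality is the reverse of the first, which is
a contradiction.
\end{proof}

\subsection{Comparison with the minimum cut bounds}

Table \ref{tab} lists the lower bounds ${\rm bw}_{\rm fix}$ and the heuristic upper bounds (u.b.) from \cite{vDS}. Next to
these we give the bandwidth according to Theorems \ref{thm:J} and \ref{thm:H} and Corollary \ref{cor:gen}. In every
instance with a gap, the entire gap is due to the lower bound.

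\begin{table}[h!]
\begin{center}
\begin{tabular}{|l|c|c|c|c||l|c|c|c|c|}
\hline
graph & $n$ & ${\rm bw}_{\rm fix}$ & u.b. & $\bw$ & graph & $n$ & ${\rm bw}_{\rm fix}$ & u.b. & $\bw$\\ \hline
$H(3,3)$ & 27 & 12 & 13 & 13 & $H_{2,3,3}$ & 18 & 9 & 9 & 9\\
$H(3,4)$ & 64 & 25 & 31 & 31 & $H_{2,3,4}$ & 24 & 11 & 12 & 12\\
$H(3,5)$ & 125 & 47 & 60 & 60 & $H_{2,3,5}$ & 30 & 13 & 15 & 15\\
$H(3,6)$ & 216 & 78 & 101 & 101 & $H_{2,4,4}$ & 32 & 14 & 16 & 16\\
$J(6,3)$ & 20 & 13 & 13 & 13 & $H_{3,3,4}$ & 36 & 15 & 17 & 17\\
$J(7,3)$ & 35 & 22 & 22 & 22 & $H_{3,3,5}$ & 45 & 19 & 21 & 21\\
$J(8,3)$ & 56 & 31 & 34 & 34 & $H_{3,4,4}$ & 48 & 20 & 23 & 23\\
$J(9,3)$ & 84 & 43 & 49 & 49 & $H_{3,4,5}$ & 60 & 24 & 29 & 29\\
$J(10,3)$ & 120 & 57 & 68 & 68 & & & & &\\
$J(11,3)$ & 165 & 74 & 92 & 92 & & & & &\\ \hline
\end{tabular}
\caption{The bounds from \cite{vDS} and the exact bandwidth.}\label{tab}
\end{center}
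\end{table}

\begin{rem}\label{rem:MC}
For large $H(3,q)$ and $J(v,3)$, no relaxation of the min-cut problem can close the gap by way of Proposition
\ref{prop:MC}. This follows from the calculation behind the constant $0.4439$ in \cite{BBHS}.

Let $m_1\leq m_2$ and $m_3\geq0.444n$, so that $m_1\leq0.278n<0.653^3n$. Choose $S_1$ among the points with all entries in
$[s]$, with $s$ as small as possible. Since $3\xi^2(1-\xi)$ increases on $[0,2/3]$, the number of neighbors outside $S_1$
is at most $(3\cdot0.653^2\cdot0.347+o(1))n$. For large $n$ this is less than $0.444n$. So these neighbors fit into $S_3$,
and ${\rm OPT}_{\rm MC}=0$.

The graphs have $O(n^{4/3})$ edges, so the square root in Proposition \ref{prop:MC} is $o(n)$. That proposition therefore
never gives more than $(0.444+o(1))n$, whereas \eqref{BH} and \eqref{BJ} are $(4/9+o(1))n$.
\end{rem}

\end{document}
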